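\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{mainthm}{Main Theorem}
\newdefinition{dfn}{Definition}[section]
\newdefinition{rem}{Remark}[section]
\newdefinition{ex}{Example}[section]
\newdefinition{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}
\title{A Doubling Law for Learning Coefficients of Analytic Models at Generic True Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a singular statistical model, the Bayesian free energy and generalization error are controlled by the learning coefficient. Its known values mostly concern true distributions that the model realizes exactly. For other true distributions, the standard theory needs the hypothesis of relatively finite variance, which can fail.

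This paper treats generic true distributions. We consider analytic models with positive densities, a compact semianalytic parameter set and a positive or Dirichlet-type prior, under a second-moment condition. We find an open dense set of positive true densities $q$, of full measure when the sample space is finite, for which the best approximation $p_*$ in the model is unique, the variance is relatively finite, and
\[
\lambda(q)-\frac r2=2\Bigl(\lambda(p_*)-\frac r2\Bigr),
\]
with equal multiplicities. Here $\lambda(p_*)$ is the realizable learning coefficient, and $r$ counts the directions in which the model extends to both sides of $p_*$. It equals the rank of the Fisher information matrix at any interior optimal parameter. For the same $q$, we determine the free energy almost surely up to $o(1)$, and we obtain the singular fluctuation, as an almost sure limit, in closed form.

At an interior optimal parameter of such a $q$ where Kurumadani's formula for semi-regular models applies, the value $r/2+(d-r)/(2m)$ becomes $r/2+(d-r)/m$, and $m$ must be even. For a mixture of $H$ two-trial binomial distributions with a constant mixing ratio, $(H+1)/4$ becomes $H/2$ on an open set of true distributions.
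\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Definitions and Assumptions}
Let $p(x|\theta)$, $\theta\in\Theta\subset\R^d$, be probability densities on a $\sigma$-finite measure space $(\chi,dx)$, and let $\varphi$ be a prior density. \textbf{The true density $q$ need not belong to the model.} The following assumption is in force throughout.

\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[(1)] There are finitely many analytic functions $\pi_j$ on an open set $W\subset\R^d$ such that $\Theta=\{\pi_j\ge0\text{ for all }j\}$ is compact and is the closure of $\Theta^\circ:=\{\pi_j>0\text{ for all }j\}$. Points of $\Theta^\circ$ are called interior. The prior is a probability density $\varphi=\varphi_0\prod_j\pi_j^{e_j}$, where $e_j\in\R$ and $\varphi_0$ is positive and continuous on $\Theta$.
\item[(2)] We have $p(x|\theta)=\rho(x)e^{-\ell(x,\theta)}$ with $\rho>0$ and $\ell=\psi(a(x,\theta))$. Either $\psi(z)=z$, or else $\psi(z)=-\log z$ and $a\ge1$ on $\chi\times\Theta$. The function $a$ is measurable in $x$, real on $W$, and holomorphic in $\theta$ on a complex neighborhood $W_{\mathbb C}$ of $W$ that does not depend on $x$.
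\item[(3)] The function $R(x):=1+\sup_{\theta\in W_{\mathbb C}}|a(x,\theta)|$ is finite and satisfies
\[
\sup_{\theta\in\Theta}\int R(x)^2p(x|\theta)\,dx<\infty .
\]
\end{itemize}
\end{ass}

The first choice of $\psi$ covers models on a finite set with positive analytic probabilities, normal models with analytic mean and positive definite analytic covariance, and analytic regression with bounded inputs and normal noise. The second covers normal location mixtures and Poisson mixtures with positive rates. In both cases $0<|\psi'|\le1$ and $|\psi''|\le1$ on the relevant interval.

The true density ranges over
\[
\cQ:=\Bigl\{q>0 \Bigm| \int q\,dx=1,\ \E_q[R^2]<\infty\Bigr\},
\]
with the distance $\int|q-q'|R^2dx$. This set contains the model. Put
\[
L_q(\theta):=\E_q[\ell(X,\theta)],\qquad K_q(\theta):=L_q(\theta)-\min_\Theta L_q .
\]
The zeros of $K_q$ are the \textbf{optimal parameters}. If they all give one density $p_*$, we call it the \textbf{optimal distribution} and write $f(x|\theta):=\log\{p_*(x)/p(x|\theta)\}$. Then $K_{p_*}$ is the Kullback--Leibler divergence of the realizable problem with true density $p_*$.

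The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{What is the Learning Coefficient of an Unrealizable Distribution?}
The \textbf{learning coefficient} $\lambda(q)$ and its \textbf{multiplicity} $\kappa(q)$ are defined by
\[
\int_\Theta e^{-nK_q(\theta)}\varphi(\theta)\,d\theta\asymp n^{-\lambda(q)}(\log n)^{\kappa(q)-1}\qquad(n\to\infty).
\]
Their local versions at an optimal parameter are defined by integrating over a sufficiently small neighborhood of it. For analytic $K_q$ these are the real log canonical threshold and its multiplicity \cite{W09}. In our setting $K_q$ need not be analytic, and their existence will be part of the conclusion.

Let $X_1,X_2,\ldots$ be independent with density $q$. For $\beta>0$, write $\langle\,\cdot\,\rangle$ and $\Var$ for the mean and variance under the posterior proportional to $\varphi(\theta)\prod_{i\le n}p(X_i|\theta)^\beta$. The free energy, the generalization error and the functional variance are
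\begin{gather*}
F_n:=-\log\int\varphi(\theta)\prod_{i=1}^np(X_i|\theta)\,d\theta,\\
G_n:=\E_q\Bigl[\log\frac{p_*(X)}{\langle p(X|\theta)\rangle}\Bigr],\qquad
V_n:=\sum_{i=1}^n\Var[\log p(X_i|\theta)] .
\end{gather*}
Watanabe's theory \cite{W10,W18} describes them through $\lambda$, $\kappa$ and the \textbf{singular fluctuation} $\lim\beta\E[V_n]/2$. Outside the realizable case it assumes that $p_*$ is unique and that the variance is \textbf{relatively finite}:
\begin{equation}\label{eq:rfv}
\E_q[f(X|\theta)^2]\le CK_q(\theta)\qquad(\theta\in\Theta).
\end{equation}
Either assumption can fail, and the asymptotic orders can then change \cite{W10,NW}.

This leaves two questions. How often do these assumptions hold? When they hold, what does a coefficient calculated for the realizable problem say about $\lambda(q)$? We answer both for generic $q$.

\subsection{Tools from Algebraic Geometry and Convex Analysis}
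We use three classical results. A nowhere vanishing analytic function is called a unit.

\begin{thm}[Resolution of Singularities \cite{Hir,Wlo}]\label{thm:res}
Let $F$ be analytic on an open set $\Omega\subset\R^d$ and not identically zero on any component. There are an analytic manifold $U$ and a proper surjective analytic map $g:U\to\Omega$, which is an isomorphism over $\{F\ne0\}$, with the following property. At every point of $U$ there are local coordinates in which $F\circ g$ and $\det g'$ are each a unit times a monomial.
\end{thm}

Every analytic factor of $F$ then has the same form.

\begin{thm}[Subanalytic Choice and Cell Decomposition \cite{DM}]\label{thm:cell}
If $Y:W\to\R^N$ is analytic, then $Y(\Theta)$ is a finite union of analytic submanifolds, on each of which $Y|_\Theta$ has an analytic right inverse.
\end{thm}

\begin{thm}[Alexandrov; see \cite{EG}]\label{thm:alex}
A finite concave function on a Euclidean space has a second-order Taylor expansion at almost every point.
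\end{thm}

\subsection{Known Learning Coefficients and Related Work}
If the optimal parameter is unique and interior, with positive definite Hessian $J$ and score covariance $I$, then $\lambda=d/2$ and the singular fluctuation is $\tr(IJ^{-1})/2$. This holds whether or not $q$ is realizable \cite{W10}. For singular models, calculations have mostly proceeded model by model; see for example \cite{AW,SIK}. Kurumadani \cite{Kur} gave a general formula for realizable semi-regular models. If the Fisher information has rank $r$, the other $d-r$ parameters first enter $f$ at order $m$, and a linear independence condition holds, then the local coefficient is
\begin{equation}\label{eq:kur}
\frac r2+\frac{d-r}{2m}.
\end{equation}
This division into a regular part and a singular part is our starting point. We show that a generic true distribution keeps the first part and doubles the second. This holds in every model satisfying Assumption~\ref{ass}, whether or not a formula like \eqref{eq:kur} is available.

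The closest statistical result is that of Bochkina and Green \cite{BG}. They obtained a product of normal and gamma laws as the limit posterior at a unique boundary optimum where the gradient does not vanish. The geometry behind our theorem comes from optimization. For almost every linear perturbation of a tame problem, the objective grows quadratically along an active manifold and linearly away from it \cite{BDL,DIL}. We take this picture, and the use of Alexandrov's theorem, from that literature. We prove it directly here, because $L_q$ need not be subanalytic. The reduction to finitely many generators and the division of $f$ by a monomial adapt arguments of Watanabe \cite{W09} and Lin \cite{Lin}. To our knowledge, the generic validity of \eqref{eq:rfv} for singular models, the doubling law, and Main Theorem~\ref{mt2} for general singularities are new.

\section{Main Theorems}\label{sec:main}
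\subsection{Overview of the Main Theorems}
We first give the set of model distributions finitely many coordinates.

\begin{lem}\label{lem:Y}
There is an analytic map $Y:W\to\R^N$ such that the following hold after a null set is removed from $\chi$. Here $\theta,\theta'\in\Theta$, $y=Y(\theta)$ and $y'=Y(\theta')$.
\begin{itemize}
\item[(1)] $|\ell(x,\theta)-\ell(x,\theta')|\le|a(x,\theta)-a(x,\theta')|\le CR(x)|y-y'|$.
\item[(2)] For every $q\in\cQ$ there are finitely many bounded functions $\phi_j$ such that, for all $\theta,\theta'$,
\[
\sum_j\bigl|\E_q[\phi_j(X)\{\ell(X,\theta)-\ell(X,\theta')\}]\bigr|\ge|y-y'| .
\]
\item[(3)] For fixed $\theta'$, we have $K_{p(\cdot|\theta')}(\theta)\asymp|y-y'|^2$.
\end{itemize}
\end{lem}

Fix such a map. The compact set $\cM:=Y(\Theta)$ is in bijection with the set of model distributions. We regard $\ell$, $f$ and $K_q$ also as functions of $y\in\cM$.

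A \textbf{stratum} of dimension $s$ consists of an open set $O\subset\R^N$, analytic coordinates $(u,v)$ mapping $O$ onto a product of open balls in $\R^s\times\R^{N-s}$, and an analytic map $\sigma$ into $\Theta$ with $Y(\sigma(u))=(u,0)$. We denote it by $S=\{v=0\}\subset\cM$ and put $\ell_S(x,u):=\ell(x,\sigma(u))$. By Theorem~\ref{thm:cell}, countably many strata cover $\cM$. Cauchy's estimates give, locally uniformly in $u$,
\begin{equation}\label{eq:dom}
|\nabla\ell_S|\le CR,\qquad|\nabla^2\ell_S|\le CR^2 .
\end{equation}

Regard $u$ and $v$ as functions of $\theta$. On the components of $Y^{-1}(O)$ that meet $\Theta$, put $F:=|v|^2\prod_j\pi_j$, omitting the factor $|v|^2$ on components where it vanishes identically. A point $y_0=(u_0,0)\in S$ is \textbf{good} if some resolution $g$ of $F$ has the following property. At every point of $g^{-1}(\Theta\cap Y^{-1}(y_0))$ there are centered coordinates $(u-u_0,\eta)$ in which $F\circ g$ and $\det g'$ are units times monomials in $\eta$ alone. Almost every point of $S$ is good (Proposition~\ref{prop:nf}).

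\begin{dfn}[Stability]\label{def:stable}
A density $q\in\cQ$ is \textbf{stable} if $L_q$ has a unique minimizer $y_0$ on $\cM$, this minimizer is a good point $(u_0,0)$ of a stratum $S$, and
\begin{equation}\label{eq:growth}
K_q(y)\ge c\bigl(|u-u_0|^2+|v|\bigr)\qquad\text{for $y\in\cM$ near $y_0$.}
\end{equation}
\end{dfn}

\begin{dfn}[Two-Sided Scores]
A \textbf{score} at a model distribution $p_*$ is a limit in $L^2(p_*)$ of functions $f(\cdot|\theta_j)/\varepsilon_j$, where $\theta_j\in\Theta$ and $\varepsilon_j\downarrow0$. A score $\zeta$ is \textbf{two-sided} if $-\zeta$ is also a score. We write $r$ for the dimension of the span of the two-sided scores. It depends only on the model and on $p_*$.
\end{dfn}

\begin{mainthm}[Doubling Law]\label{mt1}
Under Assumption~\ref{ass}, let $q$ be stable, with optimal distribution $p_*$ and stratum $S$.
\begin{itemize}
\item[(1)] Condition \eqref{eq:rfv} holds, and $r=\dim S$. The Fisher information matrix of the model has rank $r$ at every interior optimal parameter.
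\item[(2)] The learning coefficients and multiplicities exist and satisfy
\begin{equation}\label{eq:double}
\lambda(q)=2\lambda(p_*)-\frac r2,\qquad\kappa(q)=\kappa(p_*).
\end{equation}
The same identities hold locally at every optimal parameter.
\item[(3)] The density $q_\delta:=(1-\delta)p_*+\delta q$ is stable for every $\delta\in(0,1]$. Uniformly in $\delta\in[0,1]$, as $n\to\infty$,
\begin{align*}
-\log\int e^{-nK_{q_\delta}}\varphi\,d\theta={}&\lambda(p_*)\log n+\{2\lambda(p_*)-r\}\log(1+\delta\sqrt n)\\
&-\{\kappa(p_*)-1\}\log\log n+O(1).
\end{align*}
\end{itemize}
\end{mainthm}

For stable $q$, define $r\times r$ matrices by taking derivatives at $u_0$, and define $\nu$ from them:
\[
I_S:=\E_q[\nabla\ell_S\nabla\ell_S^\top],\qquad J_S:=\E_q[\nabla^2\ell_S],\qquad\nu:=\tfrac12\tr(I_SJ_S^{-1}).
\]
The matrix $J_S$ is positive definite by \eqref{eq:growth}.

\begin{mainthm}[Free Energy and Generalization Error]\label{mt2}
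Under Assumption~\ref{ass}, let $q$ be stable, and write $\lambda=\lambda(q)$ and $\kappa=\kappa(q)$. Let $\hat\theta_n$ be a maximum likelihood estimator, and fix $\beta>0$.
\begin{itemize}
\item[(1)] There is a nonrandom constant $C_q>0$ such that, almost surely, $Y(\hat\theta_n)\in S$ for all large $n$ and
\[
F_n=-\sum_{i=1}^n\log p(X_i|\hat\theta_n)+\lambda\log n-(\kappa-1)\log\log n-\log C_q+o(1).
\]
\item[(2)] Almost surely $\beta V_n/2\to\nu$, and the posterior law of
\[
\beta\sum_{i=1}^n\log\frac{p(X_i|\hat\theta_n)}{p(X_i|\theta)}
\]
converges, with all its moments, to the gamma law of shape $\lambda$ and scale $1$ (the point mass at $0$ if $\lambda=0$).
\item[(3)] We have
\[
nG_n=nK_q(\hat\theta_n)+\frac{\lambda-\nu}{\beta}+o_p(1).
\]
Moreover $nK_q(\hat\theta_n)$ converges in law to $\frac12Z^\top J_S^{-1}Z$ with $Z\sim N(0,I_S)$, and this limit has mean $\nu$.
\end{itemize}
\end{mainthm}

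\begin{mainthm}[Stability is Generic]\label{mt3}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(1)] The stable densities form an open dense subset of $\cQ$, on which $\lambda$, $\kappa$ and $r$ are locally constant.
\item[(2)] For every $q_0\in\cQ$ there are finitely many bounded functions $\phi_j$ such that
\[
q_\tau\propto\Bigl(1+\sum_j\tau_j\phi_j\Bigr)q_0
\]
is stable for almost every $\tau$ with $\sum_j|\tau_j|\sup|\phi_j|<1$. This remains true if finitely many other bounded functions are added to the list.
\item[(3)] If $\chi$ is finite, Lebesgue almost every density is stable.
\end{itemize}
\end{mainthm}

\begin{rem}
We call $\lambda(p_*)-r/2$ the singular part. It may be zero at a stable $q$. It may also be positive on an open set of true densities, as the example below shows. In that case, an approximation of $F_n$ that uses the realizable coefficient $\lambda(p_*)$, the kind of coefficient on which \cite{DP} is built, is too small by $\{\lambda(p_*)-r/2\}\log n+O(1)$. Main Theorem~\ref{mt1}(3) shows that, for the population integral and a contamination of size $\delta$, this discrepancy begins when $n$ is of order $\delta^{-2}$.
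\end{rem}

We check the law by hand on the mixture studied in \cite{Kur} before turning to the proofs.

\begin{ex}\label{ex:bin}
Fix $H\ge2$ and weights $T_i>0$ with sum $1$. Consider $\sum_{i=1}^HT_i\,\mathrm{Bin}(2,\theta_i)$ on $\Theta=[\varepsilon,1-\varepsilon]^H$, with a positive continuous prior. With $u=\sum_iT_i\theta_i$ and $v=\sum_iT_i(\theta_i-u)^2\ge0$, the probabilities of $x=0,1,2$ are
\[
(1-u)^2+v,\qquad 2u(1-u)-2v,\qquad u^2+v .
\]
Every positive distribution $q$ on $\{0,1,2\}$ has this form for a unique pair $(u_q,v_q)$, where $v_q$ may be negative. Suppose that $\varepsilon<u_q<1-\varepsilon$. At $(u,v)=(u_q,0)$ we have
\[
\partial_uL_q=0,\qquad\partial_u^2L_q>0,\qquad\partial_vL_q=-\frac{v_q}{u_q^2(1-u_q)^2}.
\]
The region $\{v\ge0\}$ is convex in the simplex, and $L_q$ is strictly convex in the probabilities. Hence $p_*=\mathrm{Bin}(2,u_q)$ whenever $v_q\le0$. For small $v_q>0$, the density $q$ is realizable and $(u,v)$ is a submersion at the optimal parameters. This gives Table~\ref{tab}.

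\begin{table}[htbp]
\centering
\caption{Learning Coefficients of the Binomial Mixture.}\label{tab}
\begin{tabular}{cccc}
True distribution & Order of $K_q$ & $r$ & $\lambda(q)$\\\hline
$v_q>0$, small & $(u-u_q)^2+(v-v_q)^2$ & $2$ & $1$\\
$v_q=0$ & $(u-u_q)^2+v^2$ & $1$ & $(H+1)/4$\\
$v_q<0$ & $(u-u_q)^2+v$ & $1$ & $H/2$
\end{tabular}
\end{table}

The middle row is the value in \cite{Kur}, and it describes a curve in the simplex. The last row describes an open set, and $H/2=2\cdot(H+1)/4-1/2$, as in \eqref{eq:double}.
\end{ex}

\subsection{Proof of Main Theorem~\ref{mt1}}
Lemma~\ref{lem:Y} and the next two statements are proved in the appendix.

\begin{prop}[Normal Form]\label{prop:nf}
The good points of a stratum $S$ of dimension $s$ form an open subset of full measure in $S$. Let $y_0=(u_0,0)$ be good. There are a closed ball $B$ centered at $u_0$ and finitely many analytic maps
\[
g_\alpha:B\times[0,1]^{d-s}\to\Theta\cap Y^{-1}(O),
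\]
called \textbf{boxes}, with the following properties.
\begin{itemize}
\item[(1)] The point $g_\alpha(u,\eta)$ has stratum coordinates $(u,v)$ with $|v|\asymp\eta^{k_\alpha}$, and
\begin{equation}\label{eq:nf}
\ell(x,g_\alpha(u,\eta))=\ell_S(x,u)+\eta^{k_\alpha}b_\alpha(x,u,\eta).
\end{equation}
Here $k_\alpha\ne0$ is a multi-index, $b_\alpha$ is continuous in $(u,\eta)$, and $|b_\alpha|\le CR$. We also allow trivial boxes, on which $v\equiv0$. For these, $\eta^{k_\alpha}$ means $0$ and $b_\alpha=1$.
\item[(2)] For every sufficiently small open neighborhood $O'$ of $y_0$, the boxes cover $\Theta\cap Y^{-1}(O')$. On this set, the prior is the sum of the images of measures $\eta^{h_\alpha}w_\alpha(u,\eta)\,du\,d\eta$. The entries of $h_\alpha$ exceed $-1$, the function $w_\alpha\ge0$ is continuous, and $w_\alpha(u_0,0)>0$.
\end{itemize}
The ball $B$ may be replaced by any smaller concentric ball.
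\end{prop}

\begin{lem}\label{lem:mono}
Let $k\in\mathbb Z_{\ge0}^l\setminus\{0\}$ and $h\in(-1,\infty)^l$. Suppose that $\gamma:=\min_i(h_i+1)/k_i$ is attained by exactly $\kappa$ indices. There is a finite measure $\mu$ on $[0,1]^l$, whose support contains $0$, with the following property. If $t_n\to\infty$, and continuous functions $b_n,w_n$ converge uniformly to $b>0$ and $w\ge0$, then
\[
\frac{t_n^\gamma}{(\log t_n)^{\kappa-1}}\int_{[0,1]^l}e^{-t_n\eta^kb_n}\,\eta^hw_n\,d\eta\longrightarrow\int b^{-\gamma}w\,d\mu .
\]
If $\eta^k$ is replaced by $0$, the same holds with $(\gamma,\kappa)=(0,1)$.
\end{lem}

Now let $q$ be stable, and take boxes at $y_0$. Lemma~\ref{lem:mono} attaches a triple $(\gamma_\alpha,\kappa_\alpha,\mu_\alpha)$ to each box. Put
\[
\gamma:=\min_\alpha\gamma_\alpha,\qquad\kappa:=\max\{\kappa_\alpha\mid\gamma_\alpha=\gamma\},\qquad\bar b_\alpha:=\E_q[b_\alpha],\qquad L_S:=\E_q[\ell_S].
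\]
Since $y_0$ is the only minimizer, \eqref{eq:growth} holds on every compact subset of $\cM\cap O$, with a suitable $c$. Setting $u=u_0$ in \eqref{eq:nf} and taking expectations gives
\begin{equation}\label{eq:pos}
\bar b_\alpha(u_0,\eta)\ge c ,
\end{equation}
first where $\eta^{k_\alpha}\ne0$ and then everywhere by continuity. We shrink $B$ so that $\bar b_\alpha$ is positive on each whole box and $\nabla^2L_S$ is positive definite on $B$. We then fix $O'$.

Call a sequence of probability measures $P_n$ on $\chi$ \textbf{admissible} if $P_nR^2<\infty$ and the $P_n$-means of $\ell$, $\nabla\ell_S$, $\nabla^2\ell_S$ and $b_\alpha$ converge to their $q$-means uniformly in the parameters. These functions are continuous on compact parameter sets and are bounded by $CR^2$. So every sequence tending to $q$ in $\cQ$ is admissible. The empirical measures are almost surely admissible, by the uniform strong law \cite[Example 19.8]{vdV}.

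\begin{prop}\label{prop:lap}
Let $q$ be stable and let $P_n$ be admissible.
\begin{itemize}
\item[(1)] For large $n$, the function $P_n\ell$ has a unique minimizer $\hat y_n$ on $\cM$. It has the form $(\hat u_n,0)$, and $\hat u_n\to u_0$. The functions $D_n:=P_n\ell-\min P_n\ell$ converge uniformly to $K_q$. On the boxes, uniformly for large $n$,
\begin{equation}\label{eq:Dn}
D_n\asymp|u-\hat u_n|^2+|v| .
\end{equation}
\item[(2)] There is a constant $C_q>0$, independent of the sequence $P_n$, such that for all $t_n\to\infty$,
\[
\int e^{-t_nD_n}\varphi\,d\theta\sim C_q\,t_n^{-s/2-\gamma}(\log t_n)^{\kappa-1}.
\]
Put $z_n:=\sqrt{t_n}(u-\hat u_n)$ on $Y^{-1}(O')$ and $z_n:=0$ elsewhere. Under the probability measure proportional to $e^{-t_nD_n}\varphi$, the law of $z_n$ tends to $N(0,J_S^{-1})$.
\end{itemize}
\end{prop}

\begin{proof}
(1) For large $n$, the eigenvalues of $P_n\nabla^2\ell_S$ and the values of $P_nb_\alpha$ lie between two positive constants. Also $P_n\nabla\ell_S(u_0)\to\nabla L_S(u_0)=0$. Hence $P_n\ell_S$ has a unique minimizer $\hat u_n$ on $B$, and $\hat u_n\to u_0$. Put $\hat y_n=(\hat u_n,0)$. By \eqref{eq:nf}, on each box,
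\begin{equation}\label{eq:split}
P_n\ell-P_n\ell(\hat y_n)=\{P_n\ell_S(u)-P_n\ell_S(\hat u_n)\}+\eta^{k_\alpha}P_nb_\alpha(u,\eta),
\end{equation}
which is comparable to $|u-\hat u_n|^2+|v|$. The left side tends to $K_q$ uniformly on $\cM$, so it is at least $c$ outside $O'$. Thus $\hat y_n$ is the unique minimizer.

(2) Let $\Phi$ be bounded and continuous. Since $D_n\ge c$ outside $O'$, the integral of $\Phi(z_n)e^{-t_nD_n}\varphi$ equals, up to $O(e^{-ct_n})$,
\[
\sum_\alpha\int_B\int_{[0,1]^{d-s}}\Phi\bigl(\sqrt{t_n}(u-\hat u_n)\bigr)e^{-t_nD_n}\eta^{h_\alpha}w_\alpha\,d\eta\,du .
\]
Substitute $u=\hat u_n+z/\sqrt{t_n}$. The expression in braces in \eqref{eq:split}, multiplied by $t_n$, is at least $c|z|^2$ and tends to $z^\top J_Sz/2$. For fixed $z$, Lemma~\ref{lem:mono} applies to the integral over $\eta$, with limits $b=\bar b_\alpha(u_0,\cdot)$ and $w=w_\alpha(u_0,\cdot)$. Applied with constant $b$ and $w$, it also bounds the normalized integral over $\eta$ uniformly in $z$. Dominated convergence gives both claims, with
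\[
C_q=\frac{(2\pi)^{s/2}}{\sqrt{\det J_S}}\sum_{\alpha:\,(\gamma_\alpha,\kappa_\alpha)=(\gamma,\kappa)}\int\bar b_\alpha(u_0,\eta)^{-\gamma}w_\alpha(u_0,\eta)\,d\mu_\alpha .
\]
This is positive because $w_\alpha(u_0,0)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem~\ref{mt1}}]
(1) Lemma~\ref{lem:Y}(1), \eqref{eq:growth} and compactness give $\E_q[f^2]\le C|y-y_0|^2\le CK_q$, which is \eqref{eq:rfv}.

Let $E$ be the span of the components of $\nabla\ell_S(\cdot,u_0)$. Moving along $\sigma$ shows that every element of $E$ is a two-sided score. Lemma~\ref{lem:Y}(2) shows that $\dim E=s$.

Conversely, let $\zeta=\lim f(\cdot|y_j)/\varepsilon_j$ be a score. By Lemma~\ref{lem:Y}(2) for $p_*$, we have $|y_j-y_0|=O(\varepsilon_j)$, so the quotients are bounded by $CR$. Pass to a subsequence along which they converge almost everywhere, and write $y_j=(u_j,v_j)$. Then
\[
\E_q[\zeta]=\lim K_q(y_j)/\varepsilon_j\ge c\limsup|v_j|/\varepsilon_j\ge0 .
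\]
If $\zeta$ is two-sided, then $\E_q[\zeta]=0$, and so $v_j=o(\varepsilon_j)$. By Lemma~\ref{lem:Y}(1), $\zeta$ is then the limit of $\{\ell_S(\cdot,u_j)-\ell_S(\cdot,u_0)\}/\varepsilon_j$, and it belongs to $E$. Hence $r=s$.

Let $\theta_0$ be an interior optimal parameter. The first derivatives of $f$ at $\theta_0$ are two-sided scores, so they lie in $E$. Take coordinates $(u-u_0,\eta)$ at a point of $g^{-1}(\theta_0)$, as in the definition of a good point. On $\{\eta=0\}$ we have $v=0$, so $\ell(x,g(u,0))=\ell_S(x,u)$. Differentiating in $u$ shows that the first derivatives of $f$ span $E$. The Fisher information matrix is their Gram matrix, so it has rank $s$.

(2) Proposition~\ref{prop:lap} with $P_n=q$ gives $\lambda(q)=r/2+\gamma$ and $\kappa(q)=\kappa$. Together with Lemma~\ref{lem:Y}(3), it gives on each box
\begin{equation}\label{eq:two}
K_q\asymp|u-u_0|^2+\eta^{k_\alpha},\qquad K_{p_*}\asymp|u-u_0|^2+\eta^{2k_\alpha}.
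\end{equation}
Both functions are bounded below outside $O'$. The weights $w_\alpha$ are bounded, and they are bounded below near $(u_0,0)$. Replacing $k_\alpha$ by $2k_\alpha$ in Lemma~\ref{lem:mono} halves $\gamma_\alpha$ and preserves $\kappa_\alpha$. Therefore $\lambda(p_*)=r/2+\gamma/2$ and $\kappa(p_*)=\kappa$, which proves \eqref{eq:double}.

For the local statement at $\theta_0$, construct boxes in the same way from charts that cover $g^{-1}(\theta_0)$ and are centered on it. A small neighborhood of $\theta_0$ in $\Theta$ is covered by these boxes, and it contains the image of a neighborhood of $(u_0,0)$ in each of them. The same calculation applies to \eqref{eq:two}.

(3) Both $L_q$ and $L_{p_*}$ are minimized at $y_0$, so $K_{q_\delta}=(1-\delta)K_{p_*}+\delta K_q$. This proves stability for $\delta>0$. Uniformly in $\delta$, the function $K_{q_\delta}$ is bounded below outside $O'$, and on a box it is comparable to $|u-u_0|^2+z^2+\delta z$, where $z=\eta^{k_\alpha}\le1$. For $t=\sqrt n+n\delta$ we have
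\[
tz-1\le n(z^2+\delta z)\le2t^2z^2+1 .
\]
Apply Lemma~\ref{lem:mono} to $(k_\alpha,t)$ and to $(2k_\alpha,t^2)$. It shows that the integral in (3) is comparable to $n^{-r/2}t^{-\gamma}(\log t)^{\kappa-1}$. The claim follows, since $\gamma=2\lambda(p_*)-r$ and $\log t\asymp\log n$.
\end{proof}

\subsection{Proof of Main Theorem~\ref{mt2}}
\begin{proof}[\textbf{Proof of Main Theorem~\ref{mt2}}]
Let $P_n$ be the empirical measure, and put
\[
\Delta_\varepsilon(x):=\sup_{|u-u_0|\le\varepsilon}|\nabla\ell_S(x,u)-\nabla\ell_S(x,u_0)| .
\]
This function is at most $CR$ and tends to zero pointwise as $\varepsilon\to0$. We work on the event of probability one on which $P_n$ is admissible and the strong law holds for $R^2$, for $\nabla\ell_S\nabla\ell_S^\top$ at $u_0$, and for $\Delta_\varepsilon^2$ with small rational $\varepsilon$.

(1) This is Proposition~\ref{prop:lap} with $t_n=n$.

(2) Put $t=n\beta$. For $\xi<1$, apply Proposition~\ref{prop:lap}(2) to $t$ and to $(1-\xi)t$. We obtain
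\[
\langle e^{\xi tD_n}\rangle\longrightarrow(1-\xi)^{-\lambda}.
\]
This gives the gamma limit and the convergence of moments. Since $D_n\ge c|y-\hat y_n|^2$ on $\cM$, it also gives
\begin{equation}\label{eq:subg}
\langle\exp(ct|y-\hat y_n|^2)\rangle\le C .
\end{equation}
Hence the posterior mean of $z_n$ tends to $0$, and its covariance tends to $J_S^{-1}$.

Put $f_n(x,\theta):=\ell(x,\theta)-\ell(x,\hat\theta_n)$. Suppose that $y\in O'$, $|u-u_0|\le\varepsilon$ and $n$ is large. Then \eqref{eq:nf} gives
\[
\bigl|\sqrt t\,f_n-\nabla\ell_S(x,u_0)\cdot z_n\bigr|\le\Delta_\varepsilon|z_n|+CR\sqrt t\,|v| .
\]
By \eqref{eq:Dn}, $t|v|^2\le C(tD_n)^2/t$ there, and the right side has posterior mean tending to zero. The remaining parameters have exponentially small posterior mass, and for them the left side is $O(R\sqrt t)$. Thus
\begin{equation}\label{eq:lin}
\bigl\langle(\sqrt t\,f_n-\nabla\ell_S(x,u_0)\cdot z_n)^2\bigr\rangle\le C\Delta_\varepsilon(x)^2+o(1)R(x)^2 ,
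\end{equation}
where $o(1)$ does not depend on $x$. Average over $P_n$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\beta V_n=P_n(t\Var f_n)\to\tr(I_SJ_S^{-1})$.

(3) We have $0=P_n\nabla\ell_S(\hat u_n)=P_n\nabla\ell_S(u_0)+(J_S+o(1))(\hat u_n-u_0)$. By the central limit theorem, $\sqrt n(\hat u_n-u_0)$ converges in law to $J_S^{-1}Z$. A Taylor expansion of $L_S$ gives the limit of $nK_q(\hat\theta_n)$.

Next, write
\[
G_n=K_q(\hat\theta_n)+\langle\E_q[f_n]\rangle-\E_q[\Lambda_n],\qquad\Lambda_n(x):=\log\bigl\langle e^{-(f_n-\langle f_n\rangle)}\bigr\rangle .
\]
Compare \eqref{eq:split} with the same expression for $q$. Admissibility and \eqref{eq:Dn} give, uniformly over $O'$,
\[
\E_q[f_n]=(1+o(1))D_n+\nabla L_S(\hat u_n)\cdot(u-\hat u_n).
\]
Since $\sqrt t\,\nabla L_S(\hat u_n)=O_p(1)$ and $\langle z_n\rangle\to0$, we get $t\langle\E_q[f_n]\rangle=\lambda+o_p(1)$.

By Lemma~\ref{lem:Y}(1) and \eqref{eq:subg}, $f_n(x,\cdot)$ has sub-Gaussian norm at most $CR(x)/\sqrt t$ under the posterior. Therefore $0\le t\Lambda_n\le CR^2$; see \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver}. For fixed $x$, expanding the exponential and using \eqref{eq:lin} gives
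\[
t\Lambda_n(x)=\tfrac t2\Var f_n+o(1)\longrightarrow\tfrac12\nabla\ell_S(x,u_0)^\top J_S^{-1}\nabla\ell_S(x,u_0).
\]
By dominated convergence $t\E_q[\Lambda_n]\to\nu$, which completes the proof.
\end{proof}

\section{Conditions for Applying Main Theorems~\ref{mt1} and~\ref{mt2}}\label{sec:generic}
Both theorems require stability. We first show that it holds generically, and then ask which model distributions can be optimal for a stable $q$.

\subsection{On the Genericity of Stability}
\begin{proof}[\textbf{Proof of Main Theorem~\ref{mt3}}]
We begin with (2). Let $\phi_1,\ldots,\phi_{N'}$ be any finite list of bounded functions that contains those given by Lemma~\ref{lem:Y}(2) for $q_0$. For $y\in\cM$ and $\tau\in\R^{N'}$ put
\[
\Psi(y):=\bigl(\E_{q_0}[\phi_j(X)\ell(X,y)]\bigr)_j,\qquad L_\tau(y):=L_{q_0}(y)+\tau\cdot\Psi(y).
\]
In the stated range of $\tau$, the function $L_\tau$ is a positive multiple of $L_{q_\tau}$. By Lemma~\ref{lem:Y},
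\begin{equation}\label{eq:bilip}
|\Psi(y)-\Psi(y')|\asymp|y-y'|\qquad(y,y'\in\cM).
\end{equation}

(i) \textit{Quadratic growth.} The function $V(\tau):=\min_\cM L_\tau$ is finite and concave. Suppose that it has a second-order expansion at $\tau$. By Theorem~\ref{thm:alex} this excludes only a null set. Let $y_0$ minimize $L_\tau$. Since $V(\tau+\xi)\le V(\tau)+\xi\cdot\Psi(y_0)$ for all $\xi$, the gradient of $V$ at $\tau$ is $\Psi(y_0)$. For small $\xi$ and all $y\in\cM$, it follows that
\[
L_\tau(y)+\xi\cdot\Psi(y)\ge V(\tau+\xi)\ge L_\tau(y_0)+\xi\cdot\Psi(y_0)-C|\xi|^2 .
\]
Take $\xi=-\varepsilon\{\Psi(y)-\Psi(y_0)\}$ with a small fixed $\varepsilon>0$. Then
\begin{equation}\label{eq:quad}
L_\tau(y)-L_\tau(y_0)\ge c|y-y_0|^2\qquad(y\in\cM).
\end{equation}
In particular, the minimizer is unique.

(ii) \textit{A null set for each stratum.} Let $S$ be a stratum of dimension $s$. The maps $u\mapsto\Psi(u,0)$ and $u\mapsto L_{q_0}(u,0)$ are $C^2$ by \eqref{eq:dom}. The Jacobian matrix $A(u)$ of the first has rank $s$, by \eqref{eq:bilip}. If $(u,0)$ minimizes $L_\tau$, then
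\[
A(u)^\top\tau=-\nabla_uL_{q_0}(u,0).
\]
Cover the range of $u$ by countably many open sets on each of which the solutions of this equation are
\[
\tau=\Gamma(u,w):=\tau_0(u)+A^\perp(u)w,\qquad w\in\R^{N'-s}.
\]
Here $\tau_0$ and $A^\perp$ are $C^1$, and the columns of $A^\perp(u)$ are a basis of $\ker A(u)^\top$.

Let $\mathcal N$ be the relatively closed set of pairs $(u,w)$ such that $(u,0)$ minimizes $L_{\Gamma(u,w)}$ on $\cM$. Each section $\mathcal N_u$ is defined by affine inequalities in $w$. It is therefore convex, and its boundary is null. Consider
\[
\mathcal B:=\{(u,w)\in\mathcal N\mid w\notin\operatorname{int}\mathcal N_u,\text{ or $(u,0)$ is not good}\}.
\]
For each $j$, the condition that $\mathcal N_u$ contain the closed ball of radius $1/j$ about $w$ is closed. Thus $\mathcal B$ is a Borel set. It is null by Fubini's theorem and Proposition~\ref{prop:nf}. Since $\Gamma$ is a $C^1$ map between spaces of the same dimension, $\Gamma(\mathcal B)$ is null.

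We discard these sets for a countable family of strata that covers $\cM$.

(iii) \textit{Linear growth.} Let $\tau$ avoid all the null sets above. Its minimizer $y_0=(u_0,0)$ lies on a stratum of the family, and it is a good point of that stratum. Moreover $y_0$ minimizes $L_{\tau+\xi}$ for every small $\xi\in\ker A(u_0)^\top$. Write
\[
\Psi(y)-\Psi(y_0)=A(u_0)z+z^\perp,\qquad z^\perp\in\ker A(u_0)^\top .
\]
Choosing $\xi$ of a fixed small length opposite to $z^\perp$ gives
\begin{equation}\label{eq:sharp}
L_\tau(y)-L_\tau(y_0)\ge c|z^\perp| .
\end{equation}
We have $|z|\le C|y-y_0|$. For $y$ near $y_0$, put $y':=(u_0+z,0)\in S$. By \eqref{eq:bilip} and Taylor's formula,
\[
|v|\le C|y-y'|\le C|\Psi(y)-\Psi(y')|\le C\bigl(|z^\perp|+|y-y_0|^2\bigr).
\]
Together with \eqref{eq:quad} and \eqref{eq:sharp}, this yields \eqref{eq:growth}. Thus $q_\tau$ is stable, and (2) is proved.

Since $q_\tau\to q_0$ in $\cQ$ as $\tau\to0$, the stable densities are dense. Let $q$ be stable and let $q_n\to q$ in $\cQ$. By Proposition~\ref{prop:lap}(1) and the openness of the set of good points, $q_n$ is stable for large $n$, with the same stratum. By \eqref{eq:Dn} and $w_\alpha(\hat u_n,0)>0$, the same boxes give the same $\lambda$ and $\kappa$. This proves (1).

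For (3), add the indicator functions of the points of $\chi$ to the list. Then $\tau\mapsto q_\tau$ is a submersion into the simplex. By (2), the densities near $q_0$ that are not stable form a null set.
\end{proof}

\subsection{On the Singularities That Survive}
In \cite{Kur}, the validity of \eqref{eq:kur} rests on linear independence of the leading coefficients of $f$. Whether a singularity is seen by an open set of true densities depends on convex combinations of such coefficients.

Let $y_0=(u_0,0)$ be a good point of a stratum $S$, with density $p_*$. Let $E$ be the span of the components of $\nabla\ell_S(\cdot,u_0)$. Let $\mathcal C$ be the closed convex hull in $L^1(p_*)$ of the functions $b_\alpha(\cdot,u_0,\eta)$, where $\alpha$ is a nontrivial box and $\eta^{k_\alpha}=0$.

\begin{prop}
Some $q$ is stable with minimizer $y_0$ and stratum $S$ if and only if $\mathcal C\cap E=\emptyset$.
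\end{prop}

\begin{proof}
If such a $q$ exists, then $\E_q$ vanishes on $E$. It is at least $c$ on $\mathcal C$, by \eqref{eq:pos} and dominated convergence.

Conversely, suppose that $\mathcal C\cap E=\emptyset$. The set $\mathcal C$ is compact, being the closed convex hull of a compact set in a Banach space. By the Hahn--Banach theorem there is a bounded $\phi$ such that $\E_{p_*}[\phi\,\cdot\,]$ vanishes on $E$ and is at least $1$ on $\mathcal C$. By \eqref{eq:nf} and continuity,
\[
\E_{p_*}[\phi f]\ge c|v|-C|u-u_0|^2\qquad\text{near }y_0 .
\]
For $q\propto(1+\delta\phi)p_*$, the function $\E_q[f]$ is a positive multiple of $K_{p_*}+\delta\E_{p_*}[\phi f]$. Since $K_{p_*}\ge c|y-y_0|^2$, this $q$ is stable for small $\delta>0$.
\end{proof}

\section{Examples on the Derivation of the Learning Coefficient}
\subsection{The Case of Semi-Regular Models}
We state the hypothesis of \eqref{eq:kur} at an interior parameter $\theta_0$ with density $p_*$. There are analytic coordinates $(\theta',\theta'')\in\R^{r_0}\times\R^{d-r_0}$ centered at $\theta_0$, with $r_0<d$, and an integer $m\ge2$ such that:
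\begin{itemize}
\item[(a)] for almost every $x$, the Taylor series of $f(x|0,\theta'')$ has no terms of degree less than $m$;
\item[(b)] for every $\theta''\ne0$, its part $f_m(\cdot|\theta'')$ of degree $m$ and the $r_0$ derivatives $\partial f/\partial\theta'_i$ at $\theta_0$ are linearly independent.
\end{itemize}

\begin{prop}\label{prop:semi}
Let $q$ be stable, and let $\theta_0$ be an interior optimal parameter that satisfies (a) and (b). Then $r_0=r$, the order $m$ is even, and the local learning coefficient of $q$ at $\theta_0$ is
\[
\frac r2+\frac{d-r}{m}\qquad\text{(multiplicity $1$).}
\]
\end{prop}

\begin{proof}
The Fisher rank at $\theta_0$ is $r_0$, so $r_0=r$ by Main Theorem~\ref{mt1}(1). As $\psi'\ne0$, condition (a) also holds for $a(x,\theta)-a(x,\theta_0)$. Cauchy's estimates for this function and dominated convergence give, in $L^2(p_*)$,
\[
f=\theta'\cdot\nabla_{\theta'}f(\cdot|\theta_0)+f_m(\cdot|\theta'')+o(|\theta'|+|\theta''|^m).
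\]
By (b) and weighted homogeneity, $\E_{p_*}|f|\asymp|\theta'|+|\theta''|^m$ near $\theta_0$. Lemma~\ref{lem:Y} then gives $K_{p_*}\asymp|\theta'|^2+|\theta''|^{2m}$. This recovers \eqref{eq:kur}, with multiplicity $1$, and \eqref{eq:double} gives the stated value.

The expansion also shows that each $f_m(\cdot|\theta'')$ is a score. If $m$ were odd, this score would be two-sided. By (b) there would then be $r+1$ independent two-sided scores, which is impossible.
\end{proof}

\begin{rem}
Every even $m$ occurs on an open set of true densities. Take the normal model on $\R^{r+1}$ with identity covariance and mean $(\theta',|\theta''|^m)$, where $\theta$ lies in the unit ball. If $q$ has mean $(\mu',-\delta)$ with $|\mu'|<1$ and $\delta>0$, then
\[
K_q=\tfrac12|\theta'-\mu'|^2+\delta|\theta''|^m+\tfrac12|\theta''|^{2m}.
\]
In contrast, an interior point that satisfies (a) and (b) with odd $m$ is optimal for no stable $q$.
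\end{rem}

\subsection{Mixture Distribution Models with a Constant Mixing Ratio}
For $m=2$, Proposition~\ref{prop:semi} gives $d/2$. Such a singularity lowers the realizable coefficient but not the generic one. This extends Example~\ref{ex:bin} as follows.

\begin{prop}
Let $p(x|\theta)=\sum_{i=1}^HT_i\,\tilde p(x|\theta_i)$ satisfy Assumption~\ref{ass}, with scalar $\theta_i$ and fixed $T_i>0$. Suppose that the first and second parameter derivatives of $\tilde p$ at any $H$ distinct points are linearly independent. If $q$ is stable and all its optimal parameters are interior, then
\[
\lambda(q)=\frac H2,\qquad\kappa(q)=1 .
\]
\end{prop}

\begin{proof}
Take an optimal parameter. Let $\vartheta_1,\ldots,\vartheta_{H_0}$ be its distinct entries, and let $A_j$ be the set of indices with entry $\vartheta_j$. If $H_0=H$, the Fisher information is nonsingular, and \eqref{eq:double} gives the local coefficient $H/2$.

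Otherwise, let $\theta'_j$ be the $T$-weighted mean of $\theta_i-\vartheta_j$ over $A_j$. Let $\theta''$ be linear coordinates for the deviations $\eta_i=\theta_i-\vartheta_j-\theta'_j$, $i\in A_j$. The derivative $\partial f/\partial\theta'_j$ is a nonzero multiple of $\partial\tilde p(\cdot|\vartheta_j)/p_*$. The first derivatives in $\theta''$ vanish, and
\[
f_2(\cdot|\theta'')=-\frac1{2p_*}\sum_j\Bigl(\sum_{i\in A_j}T_i\eta_i^2\Bigr)\partial^2\tilde p(\cdot|\vartheta_j).
\]
So (a) and (b) hold with $(r_0,m)=(H_0,2)$, and the local coefficient is again $H/2$. In both cases the multiplicity is $1$. Compactness of the optimal set finishes the proof.
\end{proof}

The independence condition holds for $\mathrm{Bin}(M,\theta)$ with $M\ge2H$. Indeed, the binomial probabilities span the polynomials of degree at most $M$, and Hermite interpolation applies to their derivatives. The realizable local coefficient at the same parameter is $(H+H_0)/4$.

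\begin{rem}
The doubling law also covers optimal sets that are singular and meet the boundary. In Example~\ref{ex:bin}, take $H=2$ and let the weight $T\in[0,1]$ be a parameter with a $\mathrm{Beta}(\alpha_0,\alpha_0)$ prior. Then $(u,T,\theta_1-\theta_2)$ are coordinates, and $v=T(1-T)(\theta_1-\theta_2)^2$. With $\gamma=\min(\alpha_0,1/2)$, the coefficient is $1/2+\gamma/2$ for $v_q=0$ and $1/2+\gamma$ for $v_q<0$. In both cases the multiplicity is $2$ if $\alpha_0=1/2$, and $1$ otherwise.
\end{rem}

\section{Conclusion}
For models satisfying Assumption~\ref{ass}, a generic true distribution is stable (Main Theorem~\ref{mt3}). For a stable distribution, the optimal distribution is unique, the variance is relatively finite, and the learning coefficient is the realizable one with its singular part doubled (Main Theorem~\ref{mt1}). The free energy then has a nonrandom constant term, and the functional variance converges to a trace taken along one stratum (Main Theorem~\ref{mt2}). A realizable calculation such as \eqref{eq:kur} therefore determines the coefficient of every stable distribution with the same optimal distribution.

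The law reduces $\lambda(q)$ to $\lambda(p_*)$; it does not calculate $\lambda(p_*)$. It makes no assertion about distributions that are not stable, which include the realizable ones with a positive singular part. Our limit theorems hold almost surely, in probability or in law, and we have not proved convergence of expectations over the sample.

\appendix
\section{Proofs of Propositions and Lemmas in Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:Y}}]
Write $z=(\theta,\theta')$ and $A(x,z):=a(x,\theta)-a(x,\theta')$. For every measurable $\omega$ with $\int|\omega|R\,dx<\infty$, the function $A_\omega(z):=\int\omega(x)A(x,z)\,dx$ is analytic.

Fix $z_0\in\Theta^2$. The ring of analytic germs at $z_0$ is Noetherian, so finitely many $A_{\omega_j}$ generate the ideal generated by all the $A_\omega$. Put $G:=\sum_jA_{\omega_j}^2$.

Suppose first that the germ of $G$ is zero. Every Taylor coefficient of $A(x,\cdot)$ at $z_0$ is $O(R)$ and integrates to zero against every $\omega$, so it vanishes almost everywhere. Hence $A(x,\cdot)=0$ on a fixed neighborhood of $z_0$ for almost every $x$. Assertions (1) and (2) will be trivial on that neighborhood.

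Otherwise, resolve $G$ near $z_0$ by a map $g$. At a point of $g^{-1}(z_0)$, take coordinates $\xi$ in which $G\circ g$ is a unit times $\xi^{2k}$. Every germ $A_\omega\circ g$ is $O(|\xi^k|)$, and hence is divisible by $\xi^k$. The same argument on Taylor coefficients gives, for almost every $x$,
\begin{equation}\label{eq:div}
A(x,g(\xi))=\xi^kb(x,\xi).
\end{equation}
Here $b(x,\cdot)$ is holomorphic near a small closed polydisc that does not depend on $x$, and $|b|\le CR$ by the maximum principle. On the real cube of this polydisc we may assume that
\begin{equation}\label{eq:unit}
\sum_j\Bigl(\int\omega_j(x)b(x,\xi)\,dx\Bigr)^2=\frac{G(g(\xi))}{\xi^{2k}}\ge c .
\end{equation}

Since $g$ is proper and surjective, the images of finitely many such cubes cover a neighborhood of $z_0$. Finitely many points $z_0$ suffice to cover $\Theta^2$. Let $Y$ have the components $\int\omega_j(x)a(x,\theta)\,dx$, for all the $\omega_j$ selected at these points. By \eqref{eq:div} and \eqref{eq:unit}, $|y-y'|\asymp|\xi^k|$ on each cube. Together with $|\psi'|\le1$, this proves (1).

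For (2), consider the compact part of a cube that lies over $\Theta^2$. There
\begin{gather*}
\ell(x,\theta)-\ell(x,\theta')=\xi^k\tilde b(x,\xi),\\
\tilde b:=b\int_0^1\psi'\bigl(ta(x,\theta)+(1-t)a(x,\theta')\bigr)\,dt .
\end{gather*}
The function $\tilde b$ is continuous in $\xi$ and bounded by $CR$. By \eqref{eq:unit}, $\tilde b(\cdot,\xi)$ is not almost everywhere zero. Put $\phi:=\operatorname{sgn}\tilde b(\cdot,\xi)$. Then $\E_q[\phi\,\tilde b(\cdot,\xi')]\ge c$ for $\xi'$ near $\xi$. By compactness, finitely many such $\phi$ suffice. Multiplying them by a constant proves (2).

For (3), put $p_*=p(\cdot|\theta')$. Then $K_{p_*}(\theta)=\int p_*(f+e^{-f}-1)\,dx$ and $|f|\le2R$. Taylor's formula gives
\[
\frac12\int p_*e^{-2R}f^2\,dx\le K_{p_*}(\theta)\le\frac12\int\{p_*+p(\cdot|\theta)\}f^2\,dx .
\]
The right side is at most $C|y-y'|^2$, by (1) and Assumption~\ref{ass}(3). The left side is at least $c|y-y'|^2$, by (2) for $q\propto p_*e^{-2R}$ and the Cauchy--Schwarz inequality.
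\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nf}}]
Take a resolution $g:U\to\Omega$ of $F$, and cover $U$ by countably many charts $\xi$ in which $F\circ g$ and $\det g'$ are units times monomials. By Sard's theorem, almost every $u_0$ is a regular value of the restriction of $u\circ g$ to every coordinate subspace of every chart, including the whole chart. Let $Q$ lie over $(u_0,0)$ for such a $u_0$. The differentials of $u_1,\ldots,u_s$ and of those $\xi_i$ that vanish at $Q$ are then independent at $Q$. Completing these functions to a coordinate system shows that $(u_0,0)$ is good.

Now let $y_0$ be good, with resolution $g$. The map $Y\circ g:g^{-1}(\Theta)\to O$ is proper. Its fiber over $y_0$ is therefore compact. Cover this fiber by the interiors of finitely many closed coordinate neighborhoods centered on it, of the kind in the definition of a good point. By properness, they also cover all nearby fibers. Recentering the coordinates shows that the nearby points of $S$ are good.

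Rescale $\eta$ so that each of these neighborhoods is the product of a ball in $u$ and $[-1,1]^{d-s}$. Let $B$ be any closed ball about $u_0$ that is contained in all these balls. Each $\pi_j\circ g$ is a unit times a monomial in $\eta$. Hence each open orthant in $\eta$ is either mapped into $\Theta^\circ$ or mapped outside $\Theta$. The boxes are the closures of the orthants of the first kind, restricted to $u\in B$, after changes of sign. On each box, $|v|^2$ is either zero or a unit times $\eta^{2k_\alpha}$. In the latter case $k_\alpha\ne0$, because $v$ vanishes at the center.

For small $O'$, the images of the boxes contain a dense subset of $\Theta^\circ\cap Y^{-1}(O')$. They are compact, so they contain $\Theta\cap Y^{-1}(O')$. Choose a continuous partition of unity near the fiber, subordinate to the coordinate neighborhoods and positive at their centers. On a box, $(\varphi\circ g)|\det g'|$ is $\eta^{h_\alpha}$ times a positive continuous function. The change of variables formula gives (2). The entries of $h_\alpha$ exceed $-1$ because $\varphi$ is integrable.

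It remains to prove \eqref{eq:nf}. The function $a(x,g_\alpha(u,\eta))-a(x,\sigma(u))$ is analytic near the box. By Lemma~\ref{lem:Y}(1), its modulus on the box is at most $CR(x)\eta^{k_\alpha}$. On a trivial box it is therefore zero. On a nontrivial box, its derivatives in $\eta_i$ of order less than $k_{\alpha,i}$ vanish on the face $\eta_i=0$. So it is $\eta^{k_\alpha}$ times an analytic function, which is bounded by $CR(x)$ on the box. Multiplying by the mean of $\psi'$ between the two values of $a$ gives $b_\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mono}}]
This is a version of a standard calculation \cite[Chapter 4]{W09}, with continuous coefficients. Write $\eta=(\eta',\eta'')$, where $\eta'$ consists of the $\kappa$ variables that attain the minimum, and split $k$ and $h$ in the same way. Substituting $z_i=\eta_i^{k_i}$ and integrating over the level sets of $\prod_iz_i$ gives
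\[
Z_1(t):=\int e^{-t(\eta')^{k'}}(\eta')^{h'}d\eta'=C\int_0^1e^{-tz}z^{\gamma-1}(-\log z)^{\kappa-1}dz .
\]
Thus $Z_1(t)\sim C_1t^{-\gamma}(\log t)^{\kappa-1}$ with $C_1>0$, and $Z_1(t)\le Ct^{-\gamma}\{\log(e+t)\}^{\kappa-1}$ for all $t>0$. The other indices satisfy $h_i-\gamma k_i>-1$. Dominated convergence therefore gives
\[
Z(t):=\int Z_1\bigl(t(\eta'')^{k''}\bigr)(\eta'')^{h''}d\eta''\sim C_0t^{-\gamma}(\log t)^{\kappa-1},\qquad C_0>0 .
\]

Let $b>0$ be a constant and let $\delta\in(0,1]^l$. The integral of $e^{-tb\eta^k}\eta^h$ over $\prod_i[0,\delta_i]$ is $Z(tb\delta^k)\prod_i\delta_i^{h_i+1}$. After multiplication by $t^\gamma(\log t)^{1-\kappa}$, it tends to
\[
b^{-\gamma}\,C_0\prod_i\delta_i^{h_i+1-\gamma k_i}.
\]
The factor following $b^{-\gamma}$ is the distribution function of a finite product measure $\mu$, in which an exponent $0$ corresponds to a point mass at $0$. The support of $\mu$ contains $0$. Convergence of distribution functions proves the lemma for constant $b$ and fixed continuous $w$.

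In general, use a partition of unity on whose pieces $b$ varies by a factor of at most $1+\varepsilon$. On each piece, bound $b_n$ above and below by constants. Replacing $w_n$ by $w$ changes the normalized integral by $o(1)$. Letting $\varepsilon\to0$ proves the claim. If $\eta^k$ is replaced by $0$, take $d\mu=\eta^hd\eta$.
\end{proof}

\end{document}
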